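\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pa}{\texttt{Pa}}
\newcommand{\Anc}{\texttt{Anc}}
\newcommand{\Des}{\texttt{Des}}

\title{Tight bounds for deterministic local discovery in causal DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we want to orient only the edges inside a set $H$ of $h$ variables in an $n$-variable causal graph, such as the $r$-hop neighborhood of one variable.
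Choo and Shiragur gave a deterministic algorithm whose number of atomic interventions is within a factor $\cO(\log h)$ of the verification number of the \emph{whole} graph.
We determine how far this can be improved when the benchmark is the verification number of the edges inside $H$, which can be much smaller.

For neighborhoods in DAGs without v-structures, and more generally for sets closed under induced paths, the optimal deterministic competitive ratio is
\[
\Theta\left(\min\left\{h,\ \frac{\log n}{\log(1+\log n/\log h)}\right\}\right).
\]
The lower bound holds for a 1-hop neighborhood that a single intervention can orient.
It shows that variables outside $H$ can raise the overhead from $\log h$ all the way to $h$.
The matching algorithm runs in polynomial time and intervenes only inside $H$.
For these targets, the best previous guarantee against the local benchmark was randomized and a product of two logarithms.
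We also show that closure under induced paths cannot be weakened to closure under shortest paths, and we find the optimal ratio for 1-hop neighborhoods in arbitrary DAGs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Observational data identifies a causal DAG $G^*=(V,E)$ only up to Markov equivalence, and the remaining directions have to be learned by experiment.
Often only a few of them matter.
Choo and Shiragur \cite{CS23} modeled this by a set $T\subseteq E$ of target edges.
They defined the \emph{subset verification number} $\nu_1(G^*,T)$ as the least number of atomic interventions that orient $T$, and asked how close an adaptive algorithm that does not know $G^*$ can come to it.
Like them, we assume faithfulness, causal sufficiency, ideal interventions, and a known essential graph.

They gave two answers.
For arbitrary $T$, a deterministic algorithm can be forced to make $\Omega(n)$ interventions although $\nu_1(G^*,T)=1$.
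When $T$ is the set $E(H)$ of edges inside a vertex set $H$, their algorithm \texttt{SubsetSearch} makes $\cO(\log|H|\cdot\nu_1(G^*,E))$ interventions.
The second setting is the one behind their motivation and their search experiments, where $H$ is an $r$-hop neighborhood in a DAG without v-structures.
However, as they point out, its benchmark is $\nu_1(G^*,E)$ rather than $\nu_1(G^*,E(H))$, and these can differ by a factor $\Omega(n)$.
Their lower bound does not apply to neighborhoods, so the following problem was left open.

\begin{definition}[Local search problem]
Given the essential graph of an unknown DAG $G^*$ and a set $H\subseteq V$, orient $E(H)$ by adaptive atomic interventions.
An algorithm has \emph{competitive ratio} $\rho$ on a class of instances if it always makes at most $\rho\cdot\nu_1(G^*,E(H))$ interventions.
\end{definition}

One might hope that the ratio $\cO(\log|H|)$ is achievable for neighborhoods, so that neither the overhead nor the benchmark involves the rest of the graph.
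We show that it is not, and we find the best achievable ratio.

\subsection{Our contributions}

All logarithms are to base $2$. For $n\ge h\ge2$, let
\[
\lambda=\frac{\log n}{\log h}\ge 1
\qquad\text{and}\qquad
\Phi(n,h)=\frac{\log n}{\log(1+\lambda)} .
\]
Since $1\le\log(1+\lambda)\le\lambda$, we have $\log h\le\Phi(n,h)\le\log n$.

\subsubsection{Lower bounds}
We construct a 1-hop neighborhood of size at most $h$, in a graph on at most $n$ vertices without v-structures, that one intervention orients but on which every deterministic algorithm needs $\Omega(\min\{h,\Phi(n,h)\})$ interventions.
In particular, no ratio of the form $f(h)$ with $f(h)=o(h)$ is possible.
We also show that the ratio is $\Omega(n)$ for two slightly wider classes of targets.

\subsubsection{A matching algorithm}
We give a deterministic algorithm with ratio $\cO(\min\{h,\Phi(n,h)\})$ for every $H$ that is closed under induced paths.
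It never pays for a whole clique separator.
Instead, it rules out the center of a clique tree using two interventions, whatever the size of that clique.

\subsection{Organization}
\cref{sec:prelim} fixes notation and reviews earlier work, and \cref{sec:results} states the results.
Both bounds come from a game on a tree of sets, which we analyze in \cref{sec:game}.
\cref{sec:proofs} contains the remaining proofs.

\section{Preliminaries and related work}
\label{sec:prelim}

\subsection{Basic graph definitions}

For a vertex $v$ of a DAG, $\Pa(v)$, $\Anc(v)$ and $\Des(v)$ are its parents, proper ancestors and proper descendants.
Square brackets add $v$ itself, as in $\Pa[v]$.
Paths, cliques, connected components and closed neighborhoods $N[\cdot]$ refer to the skeleton unless we say otherwise.
A DAG is \emph{moral} if it has no v-structures, that is, if every parent set is a clique.

We use the following standard facts \cite{BP93}.
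The skeleton of a moral DAG is chordal.
A chordal graph has a moral acyclic orientation in which any prescribed vertex is a source.
A connected chordal graph on $n$ vertices has a \emph{clique tree} $\cT$, computable in polynomial time.
Its nodes are the at most $n$ maximal cliques, and the nodes containing any fixed vertex form a subtree.
Consequently, for every connected vertex set $W$, the nodes that meet $W$ form a subtree $\cT(W)$.

\subsection{Interventions and verifying sets}

Two DAGs are Markov equivalent when they share their skeleton and v-structures \cite{VP90}.
An atomic intervention on $v$ reveals $\Pa(v)$.
A set $\cI\subseteq V$ of atomic interventions \emph{orients} an edge of $G$ if the edge has the same direction in all DAGs that are Markov equivalent to $G$ and give each vertex of $\cI$ the same parents as $G$ does.
Directing exactly these edges gives the graph $\cE_\cI(G)$, which can be computed in polynomial time with the Meek rules \cite{Mee95,HB12}.
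The essential graph is $\cE(G)=\cE_\emptyset(G)$.
The connected components formed by the undirected edges are the \emph{chain components}.
We will refer to two Meek rules.
Rule R1 orients $b\to c$ if $a\to b$ is known and $a,c$ are non-adjacent.
Rule R2 orients $a\to c$ if $a\to b\to c$ is known.

\begin{lemma}[\cite{HB12}; {\cite[Section 3.1]{CS23}}]
\label{lem:known}
Let $C$ be a chain component of $\cE_\cI(G)$.
\begin{enumerate}[(a)]
\item $\cE_\cI(G)$ has no partially directed cycle. Hence all edges inside $C$ are undirected, and every directed path of $G$ with both ends in $C$ stays in $C$.
\item $G[C]$ is moral, and all vertices of $C$ have the same parents outside $C$.
\item For $\cI'\subseteq V$, the set $\cI\cup\cI'$ orients an edge inside $C$ if and only if $\cI'\cap C$ orients it in the DAG $G[C]$.
\end{enumerate}
\end{lemma}

\subsection{Hasse diagrams and convex sets}

Let $G$ be a connected moral DAG.
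Its Hasse diagram is a rooted tree \cite[Section 3.2]{CS23}.
Indeed, if $v'$ is the last vertex of the clique $\Pa(v)$, then $\Pa(v)\subseteq\Pa[v']$, and $v'$ is the tree parent of $v$.
We write $u\preceq v$ for $u\in\Anc[v]$ and $u\prec v$ for $u\in\Anc(v)$.
For $u\preceq v$, let $[u,v]$ be the set of vertices on the tree path from $u$ to $v$, with the root thought of as being on top.
Iterating $\Pa(v)\subseteq\Pa[v']$ gives
\begin{equation}
\label{eq:between}
u\to v\ \text{ and }\ u\prec y\preceq v\quad\Longrightarrow\quad u\to y .
\end{equation}

\begin{definition}[Convex set]
A set $H\subseteq V$ is \emph{convex} if, for every chain component $C$ of $\cE(G)$, each induced path in $C$ with both ends in $H$ lies entirely in $H$.
\end{definition}

This is monophonic convexity \cite{FJ86}, applied in each chain component.
The set $V$ and all cliques are convex.
In a moral DAG, every $r$-hop neighborhood is convex (\cite{FJ86}; see \cref{lem:balls}), and so is every vertex together with its Markov blanket.

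\subsection{Related work}

The closest works are \cite{CS23}, described above, and that of Shiragur, Zhang and Uhler \cite{SZU23}.
The latter gives a randomized algorithm for arbitrary $T$ that makes $\cO(\log n\cdot\log\omega)\cdot\nu_1(G^*,T)$ interventions in expectation, where $\omega$ is the clique number.
For $T=E$, the optimal ratio is $\Theta(\log n)$ \cite{CSB22}.
The lower bound there comes from a path, and it gives $\Omega(\log h)$ for convex sets of size $h$.
To our knowledge, this was the best lower bound for convex targets, and no deterministic polylogarithmic ratio was known for them.
Search on $r$-hop neighborhoods is also a subroutine in \cite{CGB23}, where it is again analyzed against $\nu_1(G^*,E)$.

Searching from the center of a tree or a clique tree goes back to \cite{GKS19,SMG20}.
The algorithms of \cite{SMG20,CSB22,CS23} may intervene on most of a central clique, which they can afford because a clique of size $k$ forces $\nu_1(G^*,E)\ge\lfloor k/2\rfloor$ \cite{SMG20}.
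No such bound holds for $\nu_1(G^*,E(H))$, even when the clique is $H$ itself.
Our accounting builds on the view of \cite{CS23} that a verifying set must stab certain intervals of the Hasse tree.
The game in \cref{sec:game} is close in spirit to halving arguments for learning with membership queries \cite{Heg95}.

\section{Results}
\label{sec:results}

\subsection{A lower bound for neighborhoods}

\begin{theorem}
\label{thm:lower}
For all integers $n\ge h\ge2$ and $1\le\ell\le\sqrt h$, there is a connected undirected essential graph on at most $n$ vertices, and a 1-hop neighborhood $H=N[z]$ with $|H|\le h$, with the following property.
For every deterministic algorithm there is a DAG $G^*$ with this essential graph such that $1\le\nu_1(G^*,E(H))\le\ell$ and the algorithm makes
\[
\Omega\big(\min\{h,\ \ell\cdot\Phi(n,h)\}\big)
\]
interventions before $E(H)$ is oriented.
\end{theorem}

The case $\ell=1$ bounds the competitive ratio.
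Larger values of $\ell$ show that the loss is multiplicative and not a one-time additive cost.
The algorithm may intervene anywhere, including outside $H$.

In the construction, $H$ is a clique, and a tree of outside variables is attached to it.
Each leaf of the tree encodes an ordering of $H$.
If that leaf is the source of $G^*$, then intervening on it starts a cascade of Meek rules that orients all of $H$.
The tree is wide enough that the adversary can repeatedly steer the cascade away from the vertex that the algorithm has just chosen.

\subsection{A matching algorithm for convex sets}

\begin{theorem}
\label{thm:upper}
Let $n\ge h\ge2$.
Given the essential graph of a DAG $G^*$ on at most $n$ vertices and a convex set $H$ with $|H|\le h$, the deterministic polynomial time algorithm \texttt{LocalSearch} (\cref{alg:local}) orients $E(H)$ with
\[
\cO\big(\min\{h,\ \nu_1(G^*,E(H))\cdot\Phi(n,h)\}\big)
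\]
interventions, all of them on vertices of $H$.
\end{theorem}

\begin{corollary}
\label{cor:ratio}
On instances with $|V|\le n$ and $|H|\le h$, the optimal deterministic competitive ratio for convex sets is $\Theta(\min\{h,\Phi(n,h)\})$.
The same holds for neighborhoods in moral DAGs.
\end{corollary}

The formula has three main regimes.
\begin{itemize}
\item If $n\le h^{\cO(1)}$, the ratio is $\Theta(\log h)$. Here the guarantee of \cite{CS23} can be improved to the local benchmark at no asymptotic cost.
\item If $\log n\le h\le 2^{(\log n)^{1-\delta}}$ for a fixed $\delta>0$, the ratio is $\Theta(\log n/\log\log n)$.
\item If $n\ge h^h$, the ratio is $\Theta(h)$. Here nothing beats intervening on all of $H$ by more than a constant factor.
\end{itemize}

The improvement over \texttt{SubsetSearch} is not only a matter of analysis.
Take the construction of \cref{sec:proof-lower} with the outside tree being a single path.
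Then $H$ is a clique, $n=2h-1$, and $\nu_1(G^*,E(H))=1$.
The first balanced separator of \texttt{SubsetSearch} already contains at least $h/2$ vertices, whereas \texttt{LocalSearch} makes $\cO(\log h)$ interventions.

\subsection{Beyond convex sets}

The next result shows that convexity cannot be weakened in either of two natural ways.
Its proof adapts the clique with pendant edges from \cite[Section 3.5]{CS23}.

\begin{theorem}
\label{thm:nonconvex}
For every $m\ge2$ there are instances with $|V|=3m+1$ and $|H|=2m+1$ on which every deterministic algorithm makes at least $m$ interventions for some $G^*$ with $\nu_1(G^*,E(H))=1$.
We may require either of the following.
\begin{enumerate}[(a)]
\item $G^*$ is moral, and $H$ is connected and contains every shortest path between two of its vertices.
\item $H=N[z]$ for a vertex $z$ with $2m$ incoming arcs in $\cE(G^*)$.
\end{enumerate}
\end{theorem}

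Part (b) shows that the reduction to moral DAGs in \cite{CS23} has to be used with care for local targets.
A neighborhood need not remain a neighborhood once the compelled arcs are deleted.
For one hop, we can say exactly what v-structures cost.

\begin{corollary}
\label{cor:general}
Consider arbitrary DAGs on at most $n$ vertices, with $H=N[z]$, $|H|\le h$, and at most $d$ arcs entering $z$ in the essential graph.
The optimal deterministic competitive ratio on this class is $\Theta(\min\{h,\ d+\Phi(n,h)\})$.
\end{corollary}

\section{Pivoting on a tree of sets}
\label{sec:game}

A \emph{tree of sets} is a tree $R$ in which each node $X$ carries a nonempty set $B(X)$, such that the nodes whose set contains any fixed element form a subtree.
We write $|R|$ for the number of nodes and $B(R)$ for the union of the sets.

\begin{definition}[Pivoting game]
In each round, the player names a \emph{pivot} $v\in B(R)$.
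The adversary then replaces $R$ by a connected, possibly empty, subtree $R'$ of $R$ with $v\notin B(R')$.
The game ends when $R$ is empty.
\end{definition}

Pivoting at a central node ends the game in $\cO(\log|R|)$ rounds.
When there are few elements, the player can do better by choosing the pivot with more care.

\begin{lemma}
\label{lem:pivot}
If $|R|\le n$ and $|B(R)|\le h$, where $n\ge h\ge2$, then a polynomial time strategy ends the game in $\cO(\Phi(n,h))$ rounds.
\end{lemma}

\begin{proof}
Fix an integer $\beta\ge2$.
We find a pivot for which every answer $R'$ satisfies
\begin{equation}
\label{eq:progress}
|R'|\le\frac{|R|}{\beta}\qquad\text{or}\qquad|B(R')|\le\Big(1-\frac1{3\beta}\Big)|B(R)| .
\end{equation}
Let $m=|B(R)|$, and assign each element to one node that contains it.
Choose a node $X$ such that each component of $R-X$ is assigned at most $m/2$ elements, and let $A=B(X)$.

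\textbf{Case 1: $|A|\le m/3$.}
Take any $v\in A$.
Then $R'$ lies in one component of $R-X$.
An element that appears in this component is either assigned to it or belongs to $A$.
So $|B(R')|\le5m/6$, which gives \eqref{eq:progress}.

\textbf{Case 2: $|A|>m/3$.}
Root $R$ at $X$, and let $R_Y$ be the subtree rooted at $Y$.
The sets $A\cap B(Y)$ can only shrink as we move away from the root.
Call $Y$ \emph{heavy} if $|R_Y|>|R|/\beta$ and $|A\setminus B(Y)|<|A|/\beta$.
The root is heavy, and so is the parent of every other heavy node.
The heavy nodes without heavy children have disjoint subtrees, so there are fewer than $\beta$ of them.
Together they miss fewer than $|A|$ elements of $A$.
Hence some $v\in A$ belongs to all of them, and therefore to every heavy node.

Pivot on this $v$.
A nonempty answer $R'$ lies in some $R_Y$ with $v\notin B(Y)$, so $Y$ is not heavy.
Either $|R_Y|\le|R|/\beta$, or at least $|A|/\beta>m/(3\beta)$ elements of $A$ are absent from $Y$ and hence from all of $R_Y$.
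This proves \eqref{eq:progress}.

Neither $|R|$ nor $|B(R)|$ ever increases, so the game lasts at most $\log_\beta n+3\beta\ln h+1$ rounds.
Take $\beta=\lceil\sqrt{1+\lambda}\rceil$.
The first term is at most $2\Phi(n,h)$.
The second is $\cO(\sqrt\lambda\log h)$, which is $\cO(\Phi(n,h))$ because $\Phi(n,h)=\lambda\log h/\log(1+\lambda)$.
\end{proof}

The next lemma gives trees on which this strategy is optimal up to a constant factor.
The adversary will move from one fork to the next, each time discarding the part that contains the pivot.

\begin{lemma}
\label{lem:hard-tree}
There is a constant $h_0$ such that, for all $n\ge h\ge h_0$, there are an integer $q=\Omega(\min\{h,\Phi(n,h)\})$, a set $K$ of size $m\le h-1$, and a rooted tree of sets $S$ with $|S|\le n-m-1$ that satisfy the following.
\begin{enumerate}[(i)]
\item The root carries $K$, the set of each child is that of its parent with one element deleted, and the leaves carry singletons.
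\item Some nodes are \emph{forks}, with levels $0,\dots,q$, and the root is the fork of level $0$.
At least two downward paths start at each fork $p$ of level $i<q$.
They share only $p$, they end at forks of level $i+1$, and the sets of elements deleted along them partition $B(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Phi=\Phi(n,h)$ and set
\[
q=\lfloor\min\{h,\Phi\}/8\rfloor,\qquad b=\lceil(1+\lambda)^2\rceil,\qquad m=\lceil(q+1)4^{q/b}\rceil .
\]
Since $\min\{h,\Phi\}\ge\log h$, we have $q\ge1$ and $q=\Omega(\min\{h,\Phi\})$ for large $h$.

At a fork $p$ of level $i<q$, split $B=B(p)$ into $\min\{b,|B|\}$ nonempty parts of size at most $\lceil|B|/b\rceil$.
For each part, attach to $p$ a path that deletes the elements of that part one at a time.
Its last node is a fork of level $i+1$.
Below each fork of level $q$, attach a path that deletes all elements but one.
Using $(1-1/b)^b\ge1/4$, the set at a fork of level $i\le q-1$ has size at least
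\[
m(1-1/b)^i-i\ \ge\ m\,4^{-q/b}-(q-1)\ \ge\ 2 .
\]
So there are always at least two parts, all sets are nonempty, and (i) and (ii) hold.

It remains to check the sizes.
From $q\le\Phi/8\le\lambda\log h/8$ and $b\ge\lambda^2$ we get $4^{q/b}\le h^{1/(4\lambda)}$.
If $\lambda\ge\log h$, this is at most $2$, so $m\le2(h/8+1)+1$.
If $\lambda<\log h$, then $q\le\log^2h$, so $m\le(\log^2h+1)h^{1/4}+1$.
In both cases $m\le h-1$ for large $h$.

The tree has at most $b^q$ leaves, and each root-to-leaf path has $m$ nodes.
Since $b\le(1+\lambda)^3$, we have $b^q\le2^{3\Phi\log(1+\lambda)/8}=n^{3/8}$.
Also $m\le(\log n+1)n^{1/4}+1$.
Therefore $|S|+m+1\le mb^q+m+1\le n$ for large $n$.
\end{proof}

\section{Conclusion and discussion}

For neighborhoods in moral DAGs, deterministic subset search can compete with the local verification number, in contrast to the linear lower bound for arbitrary targets.
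The price is a dependence on the size of the surrounding graph, and \cref{cor:ratio} determines that dependence up to a constant factor.

Our lower bounds concern deterministic algorithms or, as in \cite{CS23}, an adversary that may choose $G^*$ during the search.
They say nothing about the expected cost of a randomized algorithm on a fixed DAG.
We have also left two quantitative questions open.
First, \cref{thm:lower} covers verification numbers only up to $\sqrt h$.
Second, if the target is the union of the edge sets of $c$ convex sets, then running \texttt{LocalSearch} on each gives ratio $\cO(c\cdot\Phi(n,h))$, and we do not know whether this product can be replaced by a sum.

\appendix

\section{Deferred proofs}
\label{sec:proofs}

\subsection{A lower bound for neighborhoods}
\label{sec:proof-lower}

\begin{proof}[Proof of \cref{thm:lower}]
If $h$ is below a fixed constant, the claimed bound is $\Omega(1)$ and a single edge suffices.
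So let $h$ be large.
We first treat $\ell=1$, taking $q$, $K$, $m$ and $S$ from \cref{lem:hard-tree}.

\textbf{The skeleton.}
The vertices are the elements of $K$, the nodes of $S$, and one more vertex $z$.
Make $K\cup\{z\}$ a clique, keep the tree edges of $S$, and join each node $p$ of $S$ to every element of $B(p)$.
There are at most $n$ vertices, and $H=N[z]=K\cup\{z\}$ has at most $h$.

\textbf{The DAGs.}
Fix a leaf of $S$, and let $p_1,\dots,p_m$ be the path from this leaf to the root.
Name the elements of $K$ so that $B(p_i)=\{a_1,\dots,a_i\}$.
Orient the skeleton according to the order
\[
p_1,\ a_1,\ p_2,\ a_2,\ \dots,\ p_m,\ a_m,\ z,
\]
followed by the other nodes of $S$ in order of increasing depth.
Then $\Pa(p_1)=\emptyset$, and the other parent sets are
\begin{equation}
\label{eq:parents}
\begin{aligned}
\Pa(p_i)&=\{a_1,\dots,a_{i-1},p_{i-1}\}\quad(i\ge2), &\qquad \Pa(z)&=K,\\
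\Pa(a_i)&=\{a_1,\dots,a_{i-1},p_i\}, & \Pa(p)&=B(p)\cup\{p'\},
\end{aligned}
\end{equation}
where $p$ is any node off the path and $p'$ is its parent in $S$.
Each of these sets is a clique.
So the DAGs of all the leaves are moral, and their common essential graph is the undirected skeleton.

\textbf{One intervention suffices.}
Intervening on $p_1$ orients $p_1\to a_1$ and $p_1\to p_2$.
The path $p_1,\dots,p_m$ is induced, so R1 orients all of it.
For $i\ge2$, the vertex $p_{i-1}$ is not adjacent to $a_i$, so R1 orients $p_i\to a_i$.
Finally, $p_i$ is adjacent neither to $z$ nor to any $a_j$ with $j>i$, so R1 orients $a_i\to z$ and $a_i\to a_j$.
Thus $\nu_1(G,E(H))=1$ for the DAG $G$ of every leaf.

\textbf{The adversary.}
For a fork $p$, let $\cG(p)$ be the set of DAGs of the leaves in the subtree of $p$.
Let $U(p)$ consist of $B(p)$ and the nodes of that subtree.
These leaves share the path from $p$ to the root.
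So, by \eqref{eq:parents}, each vertex outside $U(p)$ has the same parent set in all DAGs of $\cG(p)$.

The adversary keeps a fork $p$, initially the root, such that all of $\cG(p)$ is consistent with its answers.
Suppose $p$ has level less than $q$ and the algorithm intervenes on $v$.
The adversary moves to a fork $p^+$ of the next level below $p$ with $v\notin U(p^+)$, chosen as follows.
\begin{itemize}
\item If $v\in B(p)$, it takes the branch along which $v$ is deleted.
\item Otherwise $v$ lies in at most one of the branches below $p$, and it takes a different one.
\end{itemize}
It answers with the parent set that $v$ has throughout $\cG(p^+)\subseteq\cG(p)$.
On reaching level $q$, it fixes any DAG that remains.

After fewer than $q$ interventions, the current fork $p$ still has two branches.
Let $a$ be deleted along the first and $a'$ along the second.
Then $a'\to a$ in the DAGs of the first branch, and $a\to a'$ in those of the second.
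So this target edge is not yet oriented.
Any DAG consistent with the whole run is therefore a DAG $G^*$ on which the algorithm makes at least $q$ interventions.

\textbf{General $\ell$.}
Apply \cref{lem:hard-tree} with $n'=\lfloor n/\ell\rfloor$ and $h'=\lfloor h/\ell\rfloor$, and take $\ell$ disjoint copies $K^j\cup S^j$ of the construction without $z$.
For $i<j$, add arcs from every vertex of $K^i$ to every vertex of $K^j\cup S^j$.
Add a single vertex $z$ with parent set $K^1\cup\dots\cup K^\ell$.
This gives at most $n$ vertices, and $|N[z]|\le h$.

Choose a leaf in each copy and orient that copy as before.
Each parent set in copy $j$ gains $K^1\cup\dots\cup K^{j-1}$ and remains a clique, so the DAG is moral.
Intervening on the $\ell$ chosen leaves starts the same cascade in each copy.
The nodes of $S^i$ are not adjacent to $K^j$ for $j>i$, so R1 also orients all edges from $K^i$ to $K^j$.
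Hence $1\le\nu_1(G,E(H))\le\ell$.

The parent set of a vertex depends only on the leaf chosen in its own copy.
So the adversary can play in each copy separately, and it forces $\ell q$ interventions.
Since $\ell\le\sqrt h$, we have $\log h'=\Theta(\log h)$ and $\log n'=\Theta(\log n)$, and hence $\Phi(n',h')=\Theta(\Phi(n,h))$.
It follows that $\ell q=\Omega(\min\{h,\ell\cdot\Phi(n,h)\})$.
\end{proof}

\subsection{Convex sets and critical vertices}

\begin{lemma}[\cite{FJ86}]
\label{lem:balls}
In a chordal graph, $N[W]$ is convex for every connected set $W$.
In particular, every $r$-hop neighborhood is convex.
\end{lemma}

\begin{proof}
Otherwise some induced path has both ends in $N[W]$ and a nonempty interior that avoids $N[W]$.
Its ends are non-adjacent and lie outside $W$.
Join them by a shortest path whose interior lies in $W$.
The two paths form an induced cycle of length at least $4$, a contradiction.
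An $r$-hop neighborhood is $N[W]$ for the $(r-1)$-hop neighborhood $W$.
\end{proof}

For the rest of this subsection, $G$ is a connected moral DAG and $H$ is a convex set with $|H|\ge2$.
The separation statement in the next lemma also appears in \cite{SZU23}.

\begin{lemma}
\label{lem:separate}
$\Des[v]$ is a connected component of $G-\Pa(v)$.
Moreover, if $v\in\cI$, then each chain component of $\cE_\cI(G)$ lies inside $\Des[v]$ or is disjoint from it.
\end{lemma}

\begin{proof}
The set $\Des[v]$ is connected.
An edge with exactly one end in it is an arc $u\to w$ with $u\prec v\preceq w$, and then $u\in\Pa(v)$ by \eqref{eq:between}.
This proves the first claim.
It follows that $\Des[v]$ is the same set in all Markov equivalent DAGs that give $v$ the same parents.
In all of them, every edge with exactly one end in $\Des[v]$ points into $\Des[v]$.
So all these edges are oriented.
\end{proof}

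\begin{lemma}
\label{lem:top}
If $H\cap\Des[x]$ is nonempty, then it has an element $\hat x$ such that $\hat x\preceq u$ for all $u\in H\cap\Des[x]$.
In particular, $H$ has a top vertex $s$.
For every $v\in H\setminus\{s\}$, the lowest proper ancestor $v^-$ of $v$ in $H$ is a parent of $v$.
\end{lemma}

\begin{proof}
Any two vertices of $H\cap\Des[x]$ are joined by an induced path inside the connected set $\Des[x]$, and this path lies in $H$.
So $H\cap\Des[x]$ induces a connected moral DAG, and we let $\hat x$ be its root.
Taking $x$ to be the root of $G$ gives $s$.
A shortest directed path from $v^-$ to $v$ is induced, so it lies in $H$.
By the choice of $v^-$, it has no interior vertex.
\end{proof}

\begin{lemma}
\label{lem:stab}
Let $y\prec b$ and $\Pa(y)\subseteq\Pa(b)$.
If $\cI\cap[y,b]=\emptyset$, then $\cI$ orients no edge inside $[y,b]$.
\end{lemma}

\begin{proof}
Let $M=[y,b]$.
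By \eqref{eq:between}, every $u\in M$ has $\Pa(u)\setminus M=\Pa(y)$.
Given an arc inside $M$, reorient $G[M]$ as a moral DAG in which the head of this arc is a source, and leave all other arcs as they are.
The result is acyclic, as we can list $\Anc(y)$ first, then $M$, and then the remaining vertices.
Parent sets outside $M$ do not change.
A parent set inside $M$ is the union of $\Pa(y)$ and a clique of $M$, and so it is a clique.
The new DAG is thus Markov equivalent to $G$, gives every vertex of $\cI$ the same parents, and reverses the given arc.
\end{proof}

The following vertices will play the role that covered edges play when the whole graph is to be oriented.

\begin{definition}[Critical and quiet vertices]
A vertex $a\in H$ is \emph{critical} if there are vertices $y,b$ with
\[
y\preceq a\prec b,\qquad \Pa(y)\subseteq\Pa(b),\qquad [y,b]\cap H=\{a,b\}.
\]
A vertex $v\in H$ is \emph{quiet} if $\Des[v]$ contains no critical vertex.
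\end{definition}

The top vertex $s$ of $H$ is critical: let $y$ be the root of $G$, and let $b\in H$ satisfy $b^-=s$.
Also, every vertex of $H$ that descends from a quiet vertex is quiet.

\begin{lemma}
\label{lem:count}
There are at most $2\nu_1(G,E(H))$ critical vertices.
\end{lemma}

\begin{proof}
Let $\cI$ be a smallest set that orients $E(H)$, and let $a$ be critical with witnesses $y,b$.
Then $a=b^-$, so $a\to b$ is a target edge by \cref{lem:top}.
By \cref{lem:stab}, some $x\in\cI$ lies in $[y,b]$.
Now $x\preceq\hat x\preceq b$, so $\hat x\in[y,b]\cap H=\{a,b\}$.
Hence $a$ is $\hat x$ or $\hat x^-$, and each $x\in\cI$ accounts for at most two critical vertices.
\end{proof}

\begin{lemma}
\label{lem:inherit}
Let $C$ be a chain component of $\cE_\cI(G)$.
Then $H\cap C$ is convex in $G[C]$, and every vertex that is critical for $(G[C],H\cap C)$ is critical for $(G,H)$.
\end{lemma}

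\begin{proof}
Induced paths of $G[C]$ are induced paths of $G$, which gives convexity.
By \cref{lem:known}(a), the relation $\preceq$ and the intervals $[y,b]$ for $y,b\in C$ are the same in $G[C]$ as in $G$.
By \cref{lem:known}(b), the condition $\Pa(y)\subseteq\Pa(b)$ is also the same in both DAGs.
\end{proof}

The next lemma is the key to the algorithm.
The DAG may have ancestors of $v$ in many components of $G-\Pa(v)$, but all quiet ancestors point to the same one.

\begin{lemma}
\label{lem:direction}
For every $v\in H$ that has a quiet proper ancestor, there is a component $D$ of $G-\Pa(v)$ such that
\[
\emptyset\ne\Pa(u)\setminus\Pa(v)\subseteq D\qquad\text{for every quiet }u\prec v .
\]
\end{lemma}

\begin{proof}
Let $u_0$ be the highest quiet proper ancestor of $v$.
For $y\in[u_0,v^-]$, put $L(y)=\Pa(y)\setminus\Pa(v)$.

We first show that $L(y)\ne\emptyset$.
Let $a$ and $b$ be the first two vertices of $H$ on the path $[y,v]$, which exist because $v^-$ and $v$ lie on it.
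Since $a\in\Des[u_0]$, the vertex $a$ is not critical.
So there is some $w\in\Pa(y)\setminus\Pa(b)$.
As $w\prec b\preceq v$, \eqref{eq:between} shows that $w\notin\Pa(v)$.
Thus $w\in L(y)$.

If $y$ is the tree parent of $y'$ and both lie in $[u_0,v^-]$, then $L(y)\cup L(y')$ is contained in the clique $\Pa[y]$.
Hence all the nonempty sets $L(y)$ lie in one component of $G-\Pa(v)$.
Every quiet $u\prec v$ belongs to $[u_0,v^-]$, and the lemma follows.
\end{proof}

\subsection{A matching algorithm for convex sets}

\begin{algorithm}[ht]
\caption{\texttt{LocalSearch}}
\label{alg:local}
\begin{algorithmic}[1]
\State \textbf{Input}: Essential graph $\cE(G^*)$ and a convex set $H$.
\While{some chain component $C$ of the current graph has $|H\cap C|\ge2$}
  \State Run $\Call{Phase}{C,H\cap C}$, then recompute the interventional essential graph.
\EndWhile
\Statex
\Procedure{Phase}{$C,H$} \Comment{Parent sets are taken in $G^*[C]$}
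  \State Compute a clique tree $\cT$ of $C$. Set $R\gets\cT(H)$, with $B(X)=X\cap H$ at each node $X$.
  \While{$R\ne\emptyset$}
    \State Choose a pivot $v\in B(R)$ by \cref{lem:pivot}, and intervene on $v$.
    \State \textbf{if} $\Pa(v)\cap H=\emptyset$ \textbf{then return} \label{line:top}
    \State Choose any $a\in\Pa(v)\cap H$, and intervene on $a$.
    \State \textbf{if} $\Pa(a)\subseteq\Pa(v)$ \textbf{then return} \label{line:nested}
    \State Let $D$ be the component of $C-\Pa(v)$ that contains the clique $\Pa(a)\setminus\Pa(v)$.
    \State $R\gets R\cap\cT(D)$.
  \EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

If \cref{alg:local} asks for the same intervention twice, it reuses the earlier answer.

\begin{lemma}
\label{lem:phase}
Let $G$ be a connected moral DAG on at most $n$ vertices, and let $H$ be convex with $2\le|H|\le h\le n$.
Then \textsc{Phase} makes $\cO(\Phi(n,h))$ interventions, all in $H$, and at least one of them is on a vertex that is not quiet.
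\end{lemma}

\begin{proof}
\textbf{Number of interventions.}
The set $H$ is connected, so $R$ starts as a tree of sets.
Each update intersects it with a subtree of $\cT$.
The component $D$ contains a proper ancestor of $v$, so it is disjoint from $\Des[v]$ by \cref{lem:separate}.
A clique that contains $v$ lies in $\Pa(v)\cup\Des[v]$, so it does not meet $D$.
Each update is therefore a legal answer in the pivoting game.
By \cref{lem:pivot} there are $\cO(\Phi(n,h))$ iterations, each with at most two interventions.

\textbf{Some intervention is not quiet.}
Suppose that all the intervened vertices are quiet.
We show that the procedure never stops, contradicting the first part.
We maintain that $R\ne\emptyset$ and that
\begin{equation}
\label{eq:invariant}
\text{for every quiet $u\in B(R)$, all maximal cliques containing $\Pa[u]$ belong to $R$.}
\end{equation}
This holds at the start, since these cliques contain $u\in H$.

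Consider one iteration.
The pivot $v$ is quiet, so it is not the top vertex of $H$.
By \cref{lem:top}, the procedure does not return at line~\ref{line:top}.
The vertex $a\prec v$ is quiet, so by \cref{lem:direction} the procedure does not return at line~\ref{line:nested}, and the component $D$ that it computes is the one given by that lemma.
Let $R'=R\cap\cT(D)$.

To see that $R'\ne\emptyset$, first apply \eqref{eq:invariant} to $v$.
A maximal clique containing $\Pa[v]$ belongs to $R$, so $a\in B(R)$.
Now apply \eqref{eq:invariant} to $a$.
A maximal clique containing $\Pa[a]$ belongs to $R$, and it meets $D$.

To see that \eqref{eq:invariant} holds for $R'$, let $u\in B(R')$ be quiet, and let $Y$ be a maximal clique containing $\Pa[u]$.
Then $Y\in R$ by \eqref{eq:invariant}.
Since $u$ lies in a clique that meets $D$, we have $u\in D$ or $u\in\Pa(v)$.
In the first case $Y$ meets $D$ at $u$.
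In the second case $\Pa(u)$ meets $D$ by \cref{lem:direction}.
Either way $Y\in R'$.
\end{proof}

\begin{proof}[Proof of \cref{thm:upper}]
The algorithm intervenes only on $H$, so it makes at most $h$ distinct interventions.
When it stops, no chain component contains two vertices of $H$, so $E(H)$ is oriented.
By \cref{lem:known}(c), both the run of the algorithm and $\nu_1(G^*,E(H))$ decompose over the chain components of $\cE(G^*)$.
We may thus assume that $G^*$ is connected and moral, and that $|H|\ge2$.

Let $\cK$ be the set of critical vertices of $(G^*,H)$.
For the current set $\cI$ of interventions, define
\[
\Psi(\cI)=|\cK\cap\cI|+\big|\{\text{chain components of $\cE_\cI(G^*)$ that meet }\cK\}\big| .
\]
Neither term ever decreases.
By \cref{lem:count}, $\Psi(\cI)\le2|\cK|\le4\nu_1(G^*,E(H))$.
We show that every phase increases $\Psi$.

Consider a phase on a chain component $C$, and let $s$ be the top vertex of $H\cap C$ in $G^*[C]$.
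By \cref{lem:inherit}, $s\in\cK$.
Also $s\notin\cI$, because $s$ has an undirected edge.
By \cref{lem:phase,lem:inherit}, the phase intervenes on some $v\in H\cap C$ for which $\Des[v]$ contains a vertex $a\in\cK\cap C$.
If $v=s$, the first term of $\Psi$ increases.
Otherwise $s\prec v$, and \cref{lem:separate} puts $s$ and $a$ in different chain components after the phase.
Then the second term increases.

So there are at most $4\nu_1(G^*,E(H))$ phases.
Each makes $\cO(\Phi(n,h))$ interventions and runs in polynomial time.
\end{proof}

\begin{proof}[Proof of \cref{cor:ratio}]
Combine \cref{thm:lower} for $\ell=1$ with \cref{thm:upper} and \cref{lem:balls}.
When $\nu_1(G^*,E(H))=0$, the algorithm makes no interventions.
\end{proof}

\subsection{Beyond convex sets}

\begin{proof}[Proof of \cref{thm:nonconvex}]
Take a clique on $u_1,\dots,u_m$, oriented by an order that the adversary will choose, and add arcs $u_i\to v_i\to w_i$ for each $i$.
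Add a vertex $z$ and let $H=\{z,v_1,w_1,\dots,v_m,w_m\}$.
\begin{itemize}
\item For (a), make $z$ a parent of every other vertex.
The DAG is moral.
Any two non-adjacent vertices of $H$ have $z$ as their only common neighbor, so $H$ is connected and closed under shortest paths.
\item For (b), make $z$ a child of every $v_i$ and $w_i$.
Then $H=N[z]$.
Every arc into $z$ is in a v-structure, and there are no other v-structures.
\end{itemize}
In both cases, different orders of the clique give Markov equivalent DAGs.
Intervening on the first clique vertex orients all the arcs $u_i\to v_i\to w_i$ by R1.
In case (a), it then orients all the arcs out of $z$ by R2.
So $\nu_1(G^*,E(H))\le1$.

When the algorithm first intervenes on a vertex of the triple $\{u_i,v_i,w_i\}$, the adversary puts $u_i$ in the last free position of the order.
This determines the parent sets of all three vertices, and the parent set of $z$ does not depend on the order.
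After at most $m-1$ interventions, some triple $i$ is untouched, and we may put $u_i$ first.
Replacing $u_i\to v_i\to w_i$ by $w_i\to v_i\to u_i$ then gives a Markov equivalent DAG that changes only the parent sets in this triple.
So the target edge between $v_i$ and $w_i$ is not yet oriented.
This shows that $m$ interventions are needed.
The same reversal shows that every target edge $v_i\to w_i$ is undirected in the essential graph, so $\nu_1(G^*,E(H))=1$.
\end{proof}

\begin{proof}[Proof of \cref{cor:general}]
\textbf{Lower bound.}
\cref{thm:lower} gives $\Omega(\min\{h,\Phi(n,h)\})$ with no arcs entering $z$ in the essential graph.
Let $m=\lfloor\min\{d/2,(h-1)/3\}\rfloor$.
If $m\ge2$, then \cref{thm:nonconvex}(b) gives $\Omega(\min\{h,d\})$.
Otherwise $\min\{h,d\}=\cO(1)$ and this bound is trivial.
The larger of the two bounds is $\Omega(\min\{h,d+\Phi(n,h)\})$.

\textbf{Upper bound.}
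If $E(H)$ is already oriented, do nothing.
Otherwise, let $P$ be the set of vertices with an arc into $z$ in $\cE(G^*)$, and let $H'=H\setminus P$.
We claim that $H'$ is convex.
It meets the chain component of $z$ in the 1-hop neighborhood of $z$ within that component, which is convex by \cref{lem:balls}.
If it meets any other chain component $C$, then $z$ is a parent of some vertex of $C$.
By \cref{lem:known}(b), $z$ is then a parent of all of $C$, so $C\subseteq H'$.

Run \texttt{LocalSearch} on $H'$, and then intervene on every vertex of $P$.
This orients $E(H)$ using only vertices of $H$.
Since $\nu_1(G^*,E(H'))\le\nu_1(G^*,E(H))$, the number of interventions is at most
\[
\min\big\{h,\ d+\cO(\Phi(n,h))\cdot\nu_1(G^*,E(H))\big\}.
\]
Dividing by $\nu_1(G^*,E(H))\ge1$ gives the claimed ratio.
\end{proof}

\end{document}
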